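# Minimax-Optimal Posterior Sampling for Wasserstein Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a model-free agent explore optimally by drawing, at every step, one independent Gaussian sample per action and playing the largest? Metelli, Likmeta and Restelli proved a regret bound of $\widetilde{\mathcal O}(\sqrt{|\mathcal S||\mathcal A|T}/(1-\gamma)^{5/2})$ for an optimistic form of Wasserstein Q-Learning and left the analysis of this sampling rule open. We show that, with their estimators of the next-state value, the rule needs exponentially many steps. We then introduce an estimator that converts part of the posterior's standard deviation into mean. Combined with variance reduction, it lets the same sampling rule attain, after a polynomial burn-in, the minimax rate $\widetilde{\mathcal O}(\sqrt{|\mathcal S||\mathcal A|T}/(1-\gamma)^{3/2})$. The algorithm stores $\mathcal O(|\mathcal S||\mathcal A|)$ numbers, adds no confidence bonus to the posterior means, and uses neither ensembles nor persistent noise.

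## 1 Introduction

Posterior sampling is an appealing way to explore: the agent keeps a distribution over the value of each action and plays each action with its probability of being the best. Wasserstein Q-Learning [WQL, 1] brings this idea to temporal difference learning, updating the distributions through Wasserstein barycenters.

The main theorem of [1], however, concerns a deterministic rule that maximizes an upper quantile. Writing $H=1/(1-\gamma)$ and $N=|\mathcal S||\mathcal A|$, it bounds the regret by $\widetilde{\mathcal O}(H^{5/2}\sqrt{NT})$. The sampling rule, called *Posterior Exploration* (PX), is left as an open problem.

Optimistic algorithms have since reached the minimax rate $H^{3/2}\sqrt{NT}$ [3, 4]. Model-free posterior sampling has not. Its known guarantees are episodic, exceed the corresponding minimax rate by a factor of the horizon, and obtain optimism by maximizing over several samples of the same value [6, 7, 8]. Moreover, PX redraws its noise at every step, which is a known obstacle to deep exploration [11, 12].

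In this paper, we show that PX can attain the minimax rate. We identify why barycentric estimators fail and propose a replacement (Section 3), which leads to *Sampling Wasserstein Q-Learning* (SWQL, Section 4). We prove that SWQL improves the leading term of [1] by a factor $H$, up to logarithms, while acting only through PX. We also prove that the original estimators cannot give even a polynomial guarantee (Section 5). To our knowledge, this is the first minimax-optimal regret bound for model-free posterior sampling. Section 6 discusses earlier work, and the appendix contains all proofs.

## 2 Preliminaries

Throughout, $C$ denotes an absolute constant that may change between occurrences, and $\varphi,\Phi$ are the standard normal density and distribution function.

**Markov Decision Processes** We consider a finite MDP with discount $\gamma\in[0,1)$ and possibly random rewards in $[0,1]$. The agent follows a single trajectory. We write $X_t=(S_t,A_t)$, and $\mathcal F_t$ for the history up to and including $S_t$. The optimal value functions are $v^*,q^*\in[0,H]$, and $\Delta(s,a)=v^*(s)-q^*(s,a)$. For a pair $x$, $P_xf$ is the expectation of $f$ at the next state.

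**Performance Indices** Let $v_{\mathfrak A}(S_t)=\mathbb E[\sum_{i\ge t}\gamma^{i-t}R_{i+1}\mid\mathcal F_t]$ be the value of the running algorithm. As in [1], the regret and the average loss are

$$\mathrm{Reg}_T=\sum_{t=1}^T\big[v^*(S_t)-v_{\mathfrak A}(S_t)\big],\qquad \mathcal L_T=\frac1T\sum_{t=1}^T\Big[v^*(S_t)-\sum_{i=t}^T\gamma^{i-t}R_{i+1}\Big].$$

An algorithm is *PAC-MDP in the average loss setting* if some $T$ polynomial in $N,H,1/\epsilon,1/\delta$ guarantees $\mathcal L_T\le\epsilon$ with probability at least $1-\delta$.

**Gaussian Wasserstein Updates** Each pair $x$ has a Q-posterior $\mathcal N(m(x),\sigma(x)^2)$, and each state has a V-posterior $\mathcal N(m(s),\sigma(s)^2)$. Suppose the $n$-th visit to $x$ yields $(R,S')$. The modified algorithm of [1] (MWQL) performs

$$\tilde m(x)\leftarrow(1-\alpha_n)\tilde m(x)+\alpha_n\big(R+\gamma m(S')\big),\qquad \tilde\sigma(x)\leftarrow(1-\alpha_n)\tilde\sigma(x)+\alpha_n\gamma\sigma(S'),\tag{1}$$

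starting from a prior $(m_0,\sigma_0)$, and sets $m=\tilde m$ and $\sigma=\tilde\sigma+\beta_n$. WQL is the case $\beta_n=0$.

A *barycentric estimator* defines $(m(s),\sigma(s))$ as a convex combination of the pairs $(m(s,a),\sigma(s,a))$. The three estimators of [1] (mean, optimistic and posterior) are all barycentric.

PX draws $Q_a=m(s,a)+\sigma(s,a)Z_a$ with independent standard normal $Z_a$ and plays the maximizer, breaking ties uniformly. We denote the law of this action by $\pi(\cdot|s)$.

## 3 How to Explore with Independent Samples?

### 3.1 Why Barycenters Are Not Enough

Suppose that, in each of $K$ consecutive states, one action leads toward an unexplored region and the other does not. Suppose also that their means are equal. A barycentric estimator may report a large standard deviation for the first action, but it leaves the means equal. By symmetry, PX then tosses a fair coin in every state and reaches the region with probability $2^{-K}$. To direct PX, uncertainty must affect the means.

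### 3.2 Converting Uncertainty into Value

The expected maximum of the samples does depend on the uncertainty. If the standard deviation were also propagated in full, though, the same uncertainty would raise the mean again at every earlier state. We therefore deduct from the standard deviation what has been credited to the mean.

**Definition 3.1** (Conversion Estimator). *Fix $z\ge1$. Let $\bar m(s)$ and $\bar\sigma(s)$ be the averages of $m(s,a)$ and $\sigma(s,a)$ under $\pi(\cdot|s)$, and let $J(s)=\mathbb E[\max_aQ_a]-\bar m(s)\ge0$. The V-posterior has parameters*

$$m(s)=\bar m(s)+J(s),\qquad \sigma(s)=\big(\bar\sigma(s)-J(s)/z\big)_+.\tag{2}$$

Dropping $J$ gives the posterior estimator of [1]. Both estimators are computed from one-dimensional Gaussian integrals. The analysis rests on the following pair of inequalities.

**Proposition 3.1.** *Suppose all $\sigma(s,a)>0$. Let $\kappa=1/(4z)$ and $\varepsilon(s)=e^{-z^2/2}\sum_a\sigma(s,a)$. Then*

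$$m(s)+\kappa\sigma(s)\ge\max_a\{m(s,a)+\kappa\sigma(s,a)\}-\varepsilon(s),\tag{3}$$

$$m(s)+z\sigma(s)\le u(s)+\varepsilon(s),\qquad\text{where } u(s)=\bar m(s)+z\bar\sigma(s).\tag{4}$$

Thus one quantile propagates at least as favorably as under a greedy policy, so it remains optimistic. A higher quantile propagates at most as favorably as under PX, so it can be summed along the actual trajectory. Passing between them costs the factor $z/\kappa=4z^2$, which will be logarithmic.

### 3.3 Reducing the Noise of the Means

Our learning rate makes (1) rely on roughly the last $n/H$ samples. To use all $n$, we add a control variate, following the reference-advantage method [14] with early settlement of the reference [15]. Set

$$L=4\log\frac{8NHT}{\delta},\quad z=\sqrt{2L},\quad \Lambda=9z^2,\quad h=\lceil4H\rceil,\quad \alpha_n=\frac{h+1}{h+n},\quad \alpha_n^i=\alpha_i\prod_{j=i+1}^n(1-\alpha_j).$$

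Each state holds a reference value $\rho(s)\in[0,H]$ and an error bound $g(s)$. Let $\bar g=g\,\mathbb 1\{g>1\}$. If the $i$-th visit to $x$ yields $(R,S')$, we form $Y_i=R+\gamma\rho(S')$ and add $\bar g(S')$ to a running total. After $n$ visits, let $G_n$ be this total and let $\hat\nu_n=\frac1n\sum_iY_i^2-(\frac1n\sum_iY_i)^2$. Define

$$b_n^\circ=\min\Big\{H,\sqrt{\frac{3H^3L}{n}}\Big\},\qquad b_n'=6\sqrt{\frac{(\hat\nu_n+H)L}{n}}+\frac{70(G_n+H^3L)}{n}.$$

The *correction* and the *radius* of $x$ are

$$(\chi_n,b_n)=\begin{cases}\big(\sum_{i=1}^n(\frac1n-\alpha_n^i)Y_i,\ b_n'\big)&\text{if } b_n'<b_n^\circ,\\[2pt](0,\ b_n^\circ)&\text{otherwise.}\end{cases}\tag{5}$$

All these quantities can be maintained with a constant number of running averages per pair.

## 4 Sampling Wasserstein Q-Learning

SWQL keeps a third table $\tilde w$, used only to certify the references. Its posterior parameters and widths are

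$$m=\tilde m+\chi,\qquad\sigma=\tilde\sigma+8zb,\qquad w=\tilde w+b,\qquad w(s)=\sum_a\pi(a|s)w(s,a).$$

**Algorithm 1: SWQL.** Input: $T$, $\delta$, and any prior mean $m_0\in[0,H]$.

1. Set $\tilde m=m_0$, $\tilde\sigma=\tilde w=\chi=\rho=0$ and $b=g=H$. Draw $A_1$ by PX.
2. For $t=1,\dots,T$:
   - Execute $A_t$, observe $(R_{t+1},S_{t+1})$, and draw $A_{t+1}$ by PX.
   - Compute $w(S_{t+1})$, and compute the V-posterior of $S_{t+1}$ by (2).
   - Increase the count $n$ of $X_t$. Apply (1) and set $\tilde w(X_t)\leftarrow(1-\alpha_n)\tilde w(X_t)+\alpha_n\gamma w(S_{t+1})$.
   - Update $(\chi,b)(X_t)$ by (5).
   - If now $g(S_t)>\max\{1,\Lambda w(S_t)\}$, set $g(S_t)=\Lambda w(S_t)$ and set $\rho(S_t)$ to $u(S_t)$ clipped to $[0,H]$.

As in SARSA, the next action is drawn before the update. The behavior after step $T$ may be arbitrary.

We call *plain SWQL* the variant that always uses $(\chi_n,b_n)=(0,b_n^\circ)$ and so needs no references. It is MWQL with PX and the estimator (2), in this update order.

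## 5 Theoretical Analysis

We begin with the regret.

**Theorem 5.1.** *For every finite MDP, $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, SWQL satisfies*

$$\max\{\mathrm{Reg}_T,\ T\mathcal L_T\}\le C\min\Big\{H^{3/2}\sqrt{NTL^3}+NH^6L^6,\ \ H^{5/2}\sqrt{NTL^3}\Big\}.$$

*Plain SWQL satisfies the second bound.*

For $T\ge NH^9$, the first bound matches the lower bound of order $H^{3/2}\sqrt{NT}$ in [3], up to logarithms. The second shows that changing the estimator already extends Theorem 5.1 of [1] to PX, at the price of one factor $L$. Dividing by $T$ gives the guarantee on the average loss.

**Theorem 5.2.** *SWQL is PAC-MDP in the average loss setting. For $\epsilon\in(0,H]$, it achieves $\mathcal L_T\le\epsilon$ with probability at least $1-\delta$ for*

$$T=\widetilde{\mathcal O}\Big(\min\Big\{\frac{NH^3}{\epsilon^2}+\frac{NH^6}{\epsilon},\ \frac{NH^5}{\epsilon^2}\Big\}\Big).$$

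For $\epsilon\le H^{-3}$, this improves Theorem 5.2 of [1] by a factor $H^2$, up to logarithms.

The last result shows that a new estimator is needed. Write $\alpha_n^0=\prod_{j=1}^n(1-\alpha_j)$.

**Theorem 5.3.** *Let $H\ge2$ and $K=\lfloor H\rfloor$. There is a deterministic MDP with $K+1$ states and two actions with the following property. Run Gaussian MWQL with PX, any barycentric estimator, and any parameters $\alpha_n\in[0,1]$, $\beta_n\ge0$, $(m_0,\sigma_0)$ such that*

$$\alpha_n^0\,|m_0-H/2|\le2(\alpha_n^0\sigma_0+\beta_n)\qquad\text{for all }n\ge0.\tag{6}$$

*Then $\mathcal L_T\ge H/8$ with probability at least $1-T\cdot0.98^K$.*

Condition (6) asks only that the prior not confidently exclude the value $H/2$. It holds in three relevant cases:

- The experimental prior of [1] on the range $[0,H]$, which has $m_0=H/2$.
- The theoretical tuning of [1] with $\delta<1/2$, which in our notation has $m_0=H$, $\alpha_1=1$ and $\beta_0\ge\gamma H/\sqrt2$.
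- The parameters of plain SWQL.

## 6 Related Works

For discounted MDPs, He, Zhou and Gu [3] established the minimax rate with a model-based algorithm, and Zamir, Zurek and Chen [5] gave variance-dependent refinements. Ji and Li [4] reached the minimax rate with $\mathcal O(N)$ memory for $T\gtrsim NH^{13}$. All three methods are optimistic. SWQL reaches it by sampling, for $T\gtrsim NH^9$.

The closest results concern model-free randomized exploration in episodic MDPs [6, 7, 8]. With horizon $H$ and $E$ episodes, they give $\widetilde{\mathcal O}(\sqrt{H^5NE})$ against a minimax rate of $\sqrt{H^3NE}$. In particular, [7] uses Gaussian posteriors with a target that maximizes over several draws. The randomized algorithms of [9, 10] are minimax optimal, but they store a transition model and keep their randomness fixed throughout an episode. Bayesian regret bounds are known for a Wasserstein temporal difference method [16] and for Boltzmann policies with risk-seeking bonuses [17].

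Several ingredients are borrowed. The posterior updates come from [1], and using the maximum of the posteriors as a target goes back to [13]. The learning rate and the summation argument are from [2], and the control variate is from [14, 15]. Janz et al. [11] observed the failure of factorized symmetric posteriors, and Theorem 5.3 adapts that observation to the learning dynamics of MWQL. The deduction in (2) and Proposition 3.1 are, to our knowledge, new.

## 7 Discussion and Conclusions

Independent posterior sampling is exponentially slow with barycentric estimators. With the conversion estimator and a control variate, it is minimax optimal up to logarithms.

The guarantee has limitations. It requires knowing $T$, inflates the posteriors by logarithmic factors, and has an additive term $NH^6$ that we do not claim is optimal. We have not evaluated SWQL experimentally or analyzed particle posteriors.

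## References

[1] A. M. Metelli, A. Likmeta, M. Restelli. Propagating uncertainty in reinforcement learning via Wasserstein barycenters. NeurIPS, 2019.

[2] C. Jin, Z. Allen-Zhu, S. Bubeck, M. I. Jordan. Is Q-learning provably efficient? NeurIPS, 2018.

[3] J. He, D. Zhou, Q. Gu. Nearly minimax optimal reinforcement learning for discounted MDPs. NeurIPS, 2021.

[4] X. Ji, G. Li. Regret-optimal model-free reinforcement learning for discounted MDPs with short burn-in time. arXiv:2305.15546.

[5] G. Zamir, M. Zurek, Y. Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926.

[6] D. Tiapkin et al. Model-free posterior sampling via learning rate randomization. arXiv:2310.18186.

[7] P. Agrawal, S. Agrawal, A. Azati. Q-learning with posterior sampling. arXiv:2506.00917.

[8] H. Wang, X. Xu, Y. Chi. Provably efficient and agile randomized Q-learning. 2025.

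[9] Z. Xiong, R. Shen, Q. Cui, M. Fazel, S. S. Du. Near-optimal randomized exploration for tabular Markov decision processes. NeurIPS, 2022.

[10] D. Tiapkin et al. Optimistic posterior sampling for reinforcement learning with few samples and tight guarantees. NeurIPS, 2022.

[11] D. Janz et al. Successor uncertainties: exploration and uncertainty in temporal difference learning. NeurIPS, 2019.

[12] I. Osband, B. Van Roy, D. Russo, Z. Wen. Deep exploration via randomized value functions. JMLR, 2019.

[13] R. Dearden, N. Friedman, S. Russell. Bayesian Q-learning. AAAI, 1998.

[14] Z. Zhang, Y. Zhou, X. Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. arXiv:2004.10019.

[15] G. Li, L. Shi, Y. Chen, Y. Chi. Breaking the sample complexity barrier to regret-optimal model-free reinforcement learning. arXiv:2110.04645.

[16] T. Tan, Z. Xiong, V. R. Dwaracherla. Parameterized indexed value function for efficient exploration in reinforcement learning. arXiv:1912.10577.

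[17] B. O'Donoghue. Variational Bayesian reinforcement learning with regret bounds. NeurIPS, 2021.

[18] D. A. Freedman. On tail probabilities for martingales. Annals of Probability, 1975.

[19] J.-Y. Audibert, R. Munos, Cs. Szepesvári. Exploration-exploitation tradeoff using variance estimates in multi-armed bandits. Theoretical Computer Science, 2009.

## Index of the Appendix

- Appendix A proves Proposition 3.1.
- Appendix B proves the results of Section 5.

## A Details on the Conversion Estimator

*Proof of Proposition 3.1.* Write $m_a,\sigma_a$ for the parameters at $s$, and $A$ for the PX action. By definition,

$$m(s)=\mathbb E[m_A+\sigma_AZ_A],\qquad\sigma(s)=\big(\mathbb E[\sigma_A(1-Z_A/z)]\big)_+.$$

We use $\mathbb E(Z-z)_+\le\varphi(z)\le e^{-z^2/2}$ for a standard normal $Z$. Moving the positive part inside the expectation gives (4):

$$m(s)+z\sigma(s)\le\mathbb E[m_A+\sigma_A\max\{Z_A,z\}]\le u(s)+\sum_a\sigma_a\mathbb E(Z_a-z)_+.$$

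Inequality (3) is trivial if there is one action. Otherwise, fix $a$ and let $\Theta=(\max_{a'\ne a}Q_{a'}-m_a)/\sigma_a$. This variable is independent of $Z_a$, and almost surely $A\ne a$ if and only if $Z_a<\Theta$. Hence $m(s)=m_a+\sigma_a\mathbb E(\Theta-Z_a)_+$. Since $\mathbb E[1-Z_a/z]=1$, we also have

$$\sigma(s)\ge\sigma_a-\sigma_a\mathbb E\big[(1-Z_a/z)\mathbb 1\{Z_a<\Theta\}\big]-e^{-z^2/2}\sum_{a'\ne a}\sigma_{a'}.$$

Conditioning on $\Theta$, it suffices to prove that for all real $y$,

$$F(y):=\mathbb E\big[\big(y-Z-\kappa(1-Z/z)\big)\mathbb 1\{Z<y\}\big]\ge-e^{-z^2/2}.$$

For $y\le-z$, dropping the term $y-Z$ gives

$$F(y)\ge-\kappa\big(\Phi(-z)+\varphi(z)/z\big)\ge-2\kappa\varphi(z)/z\ge-e^{-z^2/2}.$$

For $y\ge-z$,

$$F'(y)=\Phi(y)-\kappa(1-y/z)\varphi(y)\ge\Phi(y)-2\kappa\varphi(y).$$

The ratio $\Phi(y)/\varphi(y)=\int_0^\infty e^{yr-r^2/2}\,dr$ is increasing. By Mills' inequality, its value at $-z$ is at least $z/(1+z^2)\ge2\kappa$. So $F$ is nondecreasing on $[-z,\infty)$, which completes the proof. □

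## B Proofs and Derivations

A subscript $t$ denotes the tables after $t-1$ updates, which are $\mathcal F_t$-measurable. Thus $A_{t+1}\sim\pi_t(\cdot|S_{t+1})$. For a pair $x$, let $t_1<t_2<\cdots$ be its visit times, let $S_i'=S_{t_i+1}$, and let $n_t(x)$ count its visits before time $t$. Put

$$\xi_t=R_{t+1}+\gamma v^*(S_{t+1})-q^*(X_t),$$

and let $\nu(x)$ be the variance of $\xi_t$ given $X_t=x$.

The radii, including $b_0=H$, lie in $[1/T,H]$. By induction, $1/T\le w\le H^2$, and $0<\sigma(x)\le8zw(x)$ because $\sigma(s)\le\bar\sigma(s)$. Since $z\le e^{L/2}$, the error in Proposition 3.1 always satisfies

$$\varepsilon(s)\le8zNH^2e^{-L}\le1/T.$$

### B.1 Learning Rate and Concentration

By [2, Lemma 4.1 and the preceding identities], $\sum_{i=1}^n\alpha_n^i=1$ for $n\ge1$, and $\sum_{n\ge i}\alpha_n^i=1+1/h$. The weight $\alpha_n^i$ decreases in $n$. It increases in $i$, because $\alpha_n^{i+1}/\alpha_n^i=(h+i)/i$. Consequently $\alpha_n^i\le\alpha_n\le6H/n$ and $\sum_i(\alpha_n^i)^2\le6H/n$.

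Besides the Azuma–Hoeffding inequality, we use three standard facts about an adapted sequence $U_1,\dots,U_n$ with $n\le T$.

**(a)** Suppose $U_i\in[0,M]$ has conditional mean $\mu_i$, and let $\eta\in(0,1]$. Each of

$$\sum\mu_i\le(1+\eta)\sum U_i+2ML/\eta,\qquad\sum U_i\le2\sum\mu_i+ML$$

fails with probability at most $e^{-L}$. This follows from the conditional bound $\mathbb Ee^{\lambda U_i/M}\le\exp((e^\lambda-1)\mu_i/M)$ at $\lambda=-\eta$ and $\lambda=1$.

**(b)** Suppose the $U_i$ are martingale differences bounded by $M$, with total conditional variance $V$. Then $|\sum U_i|\le\sqrt{2VL}+3ML$, except with probability $2Te^{-L}$. This is Freedman's inequality [18] with a union bound over the variance levels $M^2,2M^2,\dots,nM^2$.

**(c)** Suppose the $U_i$ are i.i.d. and centered, lie in an interval of length $M$, and have empirical variance $\hat V$. Then $|\frac1n\sum U_i|\le\sqrt{2\hat VL/n}+3ML/n$, except with probability $3e^{-L}$ [19, Theorem 1].

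Fix a pair $x$ and a count $n\le T$. Let $\hat\nu_n^*$ be the empirical variance of $\xi_{t_1},\dots,\xi_{t_n}$, and define

$$\omega_i=\frac1n-\alpha_n^i,\qquad f_i=\rho_{t_i}-v^*,\qquad\Gamma_n=\sum_{i\le n}P_x\bar g_{t_i}.$$

Note that $\sum_i\omega_i=0$, $|\omega_i|\le6H/n$ and $\sum_i\omega_i^2\le6H/n$.

The outcomes of successive visits to $x$ can be read from an i.i.d. sequence, and $f_i,\bar g_{t_i}$ are fixed before the $i$-th outcome. Padding the martingales with zeros after the last visit, we obtain, whenever $x$ is visited $n$ times,

$$\Big|\sum_i\alpha_n^i\xi_{t_i}\Big|\le b_n^\circ,\qquad\Big|\frac1n\sum_i\xi_{t_i}\Big|\le\sqrt{\frac{2\hat\nu_n^*L}{n}}+\frac{3HL}{n},\tag{7}$$

$$\Big|\sum_i\omega_i\big(f_i(S_i')-P_xf_i\big)\Big|\le\sqrt{2L\sum_i\omega_i^2P_xf_i^2}+\frac{36H^2L}{n},\tag{8}$$

$$\Gamma_n\le2G_n+2HL,\qquad\hat\nu_n^*\le\frac1n\sum_i\xi_{t_i}^2\le2\nu(x)+\frac{H^2L}{n}.\tag{9}$$

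Six further applications to the whole trajectory appear below. The total failure probability is at most $20NT^2e^{-L}\le\delta$. In Sections B.2–B.4 we work on the event that none of these inequalities fails.

### B.2 Confidence Bounds

Define $\zeta_0=m_0-q^*(x)$ and $\zeta_n=\chi_n+\sum_i\alpha_n^i\xi_{t_i}$. Unrolling (1) gives, for every $\theta$ and $n=n_t(x)$,

$$(m_t+\theta\sigma_t-q^*)(x)=\zeta_n+8z\theta b_n+\gamma\sum_{i=1}^n\alpha_n^i\,(m_{t_i}+\theta\sigma_{t_i}-v^*)(S_i').\tag{10}$$

**Lemma B.1.** *For all $t\le T$, all $x$ and all $s$, with $n=n_t(x)$:*

1. $|\zeta_n|\le b_n$;
2. $q^*(x)\le(m_t+\kappa\sigma_t)(x)\le(m_t+z\sigma_t)(x)\le q^*(x)+\Lambda w_t(x)$;
3. $-2/T\le u_t(s)-v^*(s)\le\Lambda w_t(s)$;
4. $|\rho_t(s)-v^*(s)|\le g_t(s)$.

*Proof.* We argue by induction, assuming all four claims at times before $t$.

*Claim 1.* It is clear for $n=0$, and it follows from (7) in the second case of (5). In the first case, $Y_i=q^*(x)+\xi_{t_i}+\gamma f_i(S_i')$ gives

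$$\zeta_n=\frac1n\sum_i\xi_{t_i}+\gamma\sum_i\omega_i\big(f_i(S_i')-P_xf_i\big)+\gamma\sum_i\omega_iP_xf_i.$$

By Claim 4 at earlier times, $f_i^2\le1+H\bar g_{t_i}$. The triangle inequality for empirical standard deviations then yields

$$\big|\sqrt{\hat\nu_n}-\sqrt{\hat\nu_n^*}\big|\le\sqrt{1+HG_n/n}.\tag{11}$$

By (7) and (11), the first term of $\zeta_n$ has absolute value at most

$$2\sqrt{\frac{(\hat\nu_n+1)L}{n}}+\frac{G_n+4HL}{n}.$$

For the second term, $\sum_i\omega_i^2P_xf_i^2\le6H/n+36H^3\Gamma_n/n^2$. By (8), its absolute value is at most

$$4\sqrt{\frac{HL}{n}}+\frac{\Gamma_n+54H^3L}{n}.$$

For the third term, $\sum_i\omega_i=0$ lets us replace $f_i$ by $\rho_{t_i}-\rho_{t_n}$. The bound $g$ never increases, and a reference is frozen once $g\le1$. Therefore $|\rho_{t_i}-\rho_{t_n}|\le2\bar g_{t_i}$. Since $P_x\bar g_{t_i}$ is nonincreasing in $i$ and $\alpha_n^i$ is increasing, Chebyshev's sum inequality gives

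$$\Big|\sum_i\omega_iP_xf_i\Big|\le2\sum_i\Big(\frac1n+\alpha_n^i\Big)P_x\bar g_{t_i}\le\frac{4\Gamma_n}{n}.$$

Adding the three bounds and using (9) gives $|\zeta_n|\le b_n'$.

*Claim 2.* Take $\theta=\kappa$ in (10). By (3) and the induction hypothesis, each next-state term is at least $-1/T$. The right side is therefore at least $-b_n+2b_n-1/T\ge0$.

Now take $\theta=z$. By (4) and the induction hypothesis, each next-state term is at most $\Lambda w_{t_i}(S_i')+1/T$. The right side is at most

$$(8z^2+2)b_n+\gamma\Lambda\sum_i\alpha_n^iw_{t_i}(S_i')\le\Lambda w_t(x).$$

*Claim 3.* Averaging Claim 2 under $\pi_t$ gives the upper bound. Inequalities (4) and (3), with Claim 2, give

$$u_t(s)\ge(m_t+\kappa\sigma_t)(s)-1/T\ge v^*(s)-2/T.$$

*Claim 4.* It holds initially. Claim 3 and $\Lambda w_t\ge2/T$ show that each refresh preserves it. □

### B.3 Summing along the Trajectory

**Lemma B.2.** *Let $y_t(x)\in[0,M]$ be $\mathcal F_t$-measurable, and put $\bar y_t=\sum_a\pi_t(a|S_{t+1})y_t(S_{t+1},a)$. Except with probability $e^{-L}$, the following holds. If $e_t\in[0,M]$ and $c_n(x)\ge0$ satisfy*

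$$y_t(x)\le c_n(x)+\gamma\sum_{i=1}^n\alpha_n^ie_{t_i},\qquad n=n_t(x),$$

*for all $x$ and $t\le T$, then*

$$\sum_{t=1}^T\bar y_t\le\Big(1-\frac1{2H}\Big)\sum_{t=1}^Te_t+3\sum_x\sum_{n=0}^{n_T(x)}c_n(x)+16NHML.$$

*Proof.* By (a), $\sum_t\bar y_t\le(1+\frac1{4H})\sum_ty_t(X_{t+1})+8HML$.

If time $t+1$ is the $k$-th visit to $x$, then $n_t(x)\in\{k-2,k-1\}$. So each $c_n(x)$ appears at most twice when we expand $\sum_ty_t(X_{t+1})$.

The term $e_{t_i}$ receives no weight from visits $k\le i$. It receives at most $\gamma\alpha_i$ from visit $i+1$, and at most $\gamma\alpha_{k-2}^i$ from each visit $k\ge i+2$. Its total weight is thus at most $\gamma(1+1/h+\alpha_i)$. Since $\sum_{i\le T}\alpha_i\le6HL$,

$$\sum_ty_t(X_{t+1})\le2\sum_{x,n}c_n(x)+\gamma\Big(1+\frac1h\Big)\sum_te_t+6NHML.$$

We conclude using $\gamma(1+\frac1{4H})^2\le1-\frac1{2H}$. □

Define

$$D=\sum_{t=1}^T\Delta(X_t),\qquad B=\sum_x\sum_{n=0}^{n_T(x)}b_n(x),\qquad G=\sum_{t=1}^T\bar g_t(S_{t+1}),\qquad W=\sum_{t=1}^T\nu(X_t).$$

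**Lemma B.3.** *The following bounds hold:*

$$D\le CL(B+NH^3L),\qquad G\le CNH^5L^4,\qquad W\le2HT+2HD+2H^3L.$$

*Proof.* *Bound on $D$.* Let $M=2\Lambda H^2$, and let $y_t$ be $m_t+z\sigma_t-q^*$ clipped to $[0,M]$. By Lemma B.1, the clipping is inactive and

$$e_t:=u_t(S_{t+1})-v^*(S_{t+1})+2/T\in[0,M].$$

By (10) and (4), Lemma B.2 applies with $c_n=\Lambda b_n$. Moreover,

$$\bar y_t=e_t+\mathbb E[\Delta(X_{t+1})\mid\mathcal F_{t+1}]-2/T.$$

As $e_t\ge0$, these conditional gaps sum to at most $2+3\Lambda B+32\Lambda NH^3L$. The second inequality in (a), together with $\Delta(X_1)\le H$, gives the claim.

*Bound on $G$.* Let $\tau=1/(2\Lambda)$, $y_t=(w_t-\tau)_+$ and $e_t=(w_t(S_{t+1})-\tau)_+$. By Jensen's inequality, $e_t\le\bar y_t$. The recursion for $w$ shows that Lemma B.2 applies with $M=H^2$ and

$$c_n=(b_n-\tau/H)_+\le\frac{Hb_n^2}{4\tau}.$$

Since $b_n\le b_n^\circ$, we have $\sum_nb_n^2\le4H^3L^2$ for each pair. Hence $\sum_te_t\le CNH^5L^3$.

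If $g_t(s)>1$, the refresh rule ensures $g_t(s)\le\Lambda w_t(s)$, and so $w_t(s)>2\tau$. Therefore $\bar g_t(S_{t+1})\le2\Lambda e_t$, which proves the claim.

*Bound on $W$.* By convexity, $(R+\gamma v)^2\le H+v^2$ for $R\in[0,1]$. Also $q^*(s,a)^2\ge v^*(s)^2-2H\Delta(s,a)$. Thus

$$\nu(X_t)\le H+P_{X_t}(v^*)^2-v^*(S_t)^2+2H\Delta(X_t).$$

By Azuma–Hoeffding, replacing $P_{X_t}(v^*)^2$ with $v^*(S_{t+1})^2$ in the sum costs at most $H^2\sqrt{TL}\le HT+H^3L$. The squares then telescope to at most $H^2$. □

### B.4 Main Result

*Proof of Theorems 5.1 and 5.2.* We first bound $D$ in two ways.

From $b_n\le b_n^\circ$ and Cauchy–Schwarz, $B\le NH+C\sqrt{H^3NTL}$. So for both variants,

$$D\le C\sqrt{H^3NTL^3}+CNH^3L^2.\tag{12}$$

For SWQL we also have $b_n\le b_n'$. By (9) and (11),

$$b_n(x)\le C\sqrt{\frac{(\nu(x)+H)L}{n}}+\frac{C(G_n(x)+H^3L)}{n}.$$

Summing gives $B\le C\sqrt{NL(W+HT)}+CL(G+NH^3L)$. Lemma B.3 then yields

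$$D\le C\sqrt{NL^3(HT+HD+H^3L)}+CNH^5L^6.$$

Solving for $D$, we obtain

$$D\le C\sqrt{HNTL^3}+CNH^5L^6.\tag{13}$$

Next we pass from $D$ to the regret. The difference $d_t=v^*(S_t)-v_{\mathfrak A}(S_t)\in[0,H]$ satisfies $d_t=\mathbb E[\Delta(X_t)+\gamma d_{t+1}\mid\mathcal F_t]$. Fact (a), with $\eta=1/(2H)$ and $M=2H$, gives

$$\mathrm{Reg}_T\le\Big(1+\frac1{2H}\Big)(D+\gamma\,\mathrm{Reg}_T+H)+8H^2L.$$

Hence $\mathrm{Reg}_T\le3HD+CH^3L$.

For the average loss, we unroll $v^*(S_t)=R_{t+1}+\gamma v^*(S_{t+1})+\Delta(X_t)-\xi_t$ and obtain

$$T\mathcal L_T\le HD-H\sum_{t=1}^T(1-\gamma^t)\xi_t+H^2.$$

By (b) and the bound on $W$, this is at most $C(HD+H^{3/2}\sqrt{TL}+H^3L)$.

Inserting (13) proves the first bound of Theorem 5.1. Inserting (12) proves the second when $T\ge NH^3L$. For smaller $T$, both indices are at most $HT\le H^{5/2}\sqrt{NTL}$. Theorem 5.2 follows by dividing by $T$. □

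### B.5 Failure of Barycentric Estimators

*Proof of Theorem 5.3.* The states are $0,\dots,K$, and the agent starts at $0$. In a state $k<K$, action 1 leads to $k+1$ and action 2 leads to $0$, both with reward $1/2$. State $K$ is absorbing with reward $1$. Since $\gamma^K\ge(1-1/H)^H\ge1/4$, every state has $v^*\ge H/2+H/8$.

Until $K$ is reached, all observed rewards equal $1/2$. As $1/2+\gamma H/2=H/2$, the updates give

$$m_t(x)-\frac H2=\alpha_n^0\Big(m_0-\frac H2\Big)+\gamma\sum_i\alpha_n^i\Big(m_{t_i}(S_i')-\frac H2\Big),$$

$$\sigma_t(x)=\alpha_n^0\sigma_0+\beta_n+\gamma\sum_i\alpha_n^i\sigma_{t_i}(S_i').$$

Choose $\iota\in\{-1,1\}$ with $\iota(m_0-H/2)\ge0$. The inequalities $0\le\iota(m-H/2)\le2\sigma$ are preserved by convex combinations. By (6) and induction, they therefore hold for every posterior until $K$ is reached.

In each state, the two means thus differ by at most $2\max_a\sigma(s,a)$. So PX plays action 1 with conditional probability at most $\Phi(2)<0.98$.

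Reaching $K$ requires $K$ consecutive plays of action 1. A union bound over the starting time shows that this happens within $T$ steps with probability at most $T\cdot0.98^K$. Otherwise every realized return is at most $H/2$, and $\mathcal L_T\ge H/8$. □
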